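# Smoothness versus sparsity in spectral density estimation: limits to hybrid estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider estimating the spectral density of a Gaussian series in the supremum norm. A flat-top lag-window attains the minimax rate $a_n=(\log n/n)^{\alpha/(2\alpha+1)}$ over a Hölder ball of order $\alpha$. Thresholding the correlogram attains the minimax rate when at most $s\le n^{1/2-\delta}$ autocovariances, at lags up to $n/4$, are nonzero. We prove that a single estimator can attain both rates if and only if $\min\{s/\log n,\ (n/\log n)^{1/(4\alpha+1)}/s\}$ is bounded. When $s=\lfloor n^\theta\rfloor$ violates this condition, optimality over either class forces the rate $\min\{1,s^{1/(4\alpha+2)}a_n\}$ over the other. This rate is sharp, and it is also the minimax rate for a sum of a smooth and a sparse component. Finally, consistency at every continuous spectral density is compatible with uniform consistency over the sparse class if and only if $s=O(\log n)$.

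**Key words:** Adaptation, Flat-top lag-windows, Lower bounds, Power sums, Sparsity, Thresholding.

## 1 Introduction

A spectral density can be estimated accurately only if it has some structure. The classical structure is smoothness, for which optimal rates go back to Samarov (1977) and, in the supremum norm, to Bentkus (1985); see Cai, Ren and Zhou (2013) for the matrix analogue. The flat-top lag-windows of Politis and Romano (1995) attain these rates at every order of smoothness.

A second structure is sparsity: the autocovariances may vanish outside a small set of lags, some of which are large. Xiao and Wu (2012) and Paparoditis and Politis (2012) exploited this by thresholding the sample autocovariances. Later work on sparse Toeplitz covariances includes the masked estimators of Kabanava and Rauhut (2017) and the tests of Bettache, Butucea and Sorba (2021).

A practitioner seldom knows which structure is present. Paparoditis and Politis (2012, Section 2.3) therefore asked whether the rate-optimal flat-top estimator can be altered so that it also deals efficiently with sparse correlograms. They proposed a hybrid estimator and obtained an upper bound on its error.

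The present paper determines how far this programme can be carried by *any* estimator. We work with Gaussian series and the supremum norm, take smoothness in the Hölder sense, and allow $s$ nonzero autocovariances at lags up to $n/4$. The two methods can be combined without loss when $s=O(\log n)$. Just beyond that point they cannot, and over a range of polynomial growth rates of $s$ the loss is a power of $n$, which we find exactly. It can even happen that each class is estimable at a polynomial rate while no estimator is uniformly consistent over both.

The reason is that a cosine polynomial with $s$ terms can differ from a narrow spike by a function whose supremum is only about $s^{-1/2}$ times the height of the spike. Removing the spike turns a sparse spectral density into a smooth one. If the spike is narrow enough, the data cannot tell whether it has been removed.

Section 2.1 reviews the two classes separately. Section 2.2 contains the limits to hybrid estimation, and Section 2.3 treats densities with both a smooth and a sparse component. Section 3 discusses the scope of the results. Appendix A contains two lemmas on sparse polynomials, and Appendix B contains the statistical proofs.

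The closest earlier work on the cost of adaptation is Cai and Low (2005), which builds on Lepski (1990) and Brown and Low (1996). For a linear functional and two convex classes in white noise, they expressed the cost through a between-class modulus of continuity. They also showed, using classes with different left and right smoothness, that it can be a power of $n$. Our two-point argument and our rule for switching between estimators follow that line. What is added here is the determination of the cost for smoothness against Fourier sparsity, where one class is not convex and the loss is global. We know of no earlier lower bound for these two structures jointly. The construction draws on the power sum estimates of Erdős and Rényi (1957) and Andersson (2007), the latter based on a theorem of Katz (1989).

## 2 Smooth and sparse spectral densities

Let $X_1,\dots,X_n$ be observations from a stationary Gaussian sequence with unknown mean $\mu$ and autocovariances $\gamma(k)$. We omit the customary factor $(2\pi)^{-1}$, so that the spectral density $f$ has Fourier coefficients $\gamma(k)$.

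The $k$th Fourier coefficient of a function $u$ is denoted by $u[k]$ and its supremum norm by $\|u\|$. The norm $\|u\|_p$ refers to the measure $dw/2\pi$ on $[-\pi,\pi]$. Positive constants $c,C$ may change from line to line. They may depend on fixed parameters, but not on $n$ or $s$. Risk bounds are asserted for all sufficiently large $n$.

### 2.1 The two classes taken separately

Let $\mathcal F$ be the set of even, continuous, $2\pi$-periodic functions with values in $[0,2]$. Fix $\alpha,B>0$ and put $l=\lceil\alpha\rceil-1$. Let $\Lambda$ be the set of real, even, $2\pi$-periodic functions $g$ with
$$|g^{(l)}(x)-g^{(l)}(y)|\le B|x-y|^{\alpha-l}\quad\text{for all }x,y.$$
Let $\mathcal P_s$ be the set of real polynomials $c_0+\sum_{k\in S}c_k\cos kw$ with $S\subset\{1,\dots,\lfloor n/4\rfloor\}$ and $|S|\le s$. The smooth, lacunary and mixed classes are
$$\mathcal H=\mathcal F\cap\Lambda,\qquad \mathcal L_s=\mathcal F\cap\mathcal P_s,\qquad \mathcal M_s=\mathcal F\cap(\Lambda+\mathcal P_s).$$
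Note that $\mathcal H\cup\mathcal L_s\subset\mathcal M_s$. For a class $\mathcal C$, define
$$R_n(\hat f,\mathcal C)=\sup_{\mu,\ f\in\mathcal C}E\|\hat f-f\|,\qquad R_n(\mathcal C)=\inf_{\hat f}R_n(\hat f,\mathcal C),$$
where the infimum is over all estimators. Put
$$T=\sqrt{\log n/n},\qquad a_n=T^{2\alpha/(2\alpha+1)},\qquad b_n=sT.$$
Except in Theorem 2.2, the integer $s=s_n$ is assumed to satisfy
$$1\le s\le n^{1/2-\delta}\quad\text{for some fixed }\delta>0. \tag{1}$$

Since long lags are allowed, we use the sample autocovariances
$$\hat\gamma(k)=\frac1{n-|k|}\sum_{i=1}^{n-|k|}(X_i-\bar X)(X_{i+|k|}-\bar X),\qquad |k|\le n/2.$$
With the trapezoidal window $\lambda(x)=\max\{0,\min\{1,2-2|x|\}\}$, the flat-top and thresholded estimators are
$$\hat f_M(w)=\sum_{|k|<M}\lambda(k/M)\hat\gamma(k)e^{ikw},\qquad \tilde f(w)=\sum_{|k|\le n/4}\hat\gamma(k)\mathbf 1\{|\hat\gamma(k)|>C_0T\}e^{ikw}.$$
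Here $C_0$ is a large absolute constant. Unless stated otherwise, final estimates are truncated to $[0,2]$, which cannot increase the error when $f\in\mathcal F$.

**Proposition 2.1** *Under (1), $R_n(\mathcal H)\asymp a_n$ and $R_n(\mathcal L_s)\asymp b_n$. The first rate is attained by $\hat f_M$ with $M=T^{-2/(2\alpha+1)}$, and the second by $\tilde f$.*

The first rate is classical. The second parallels the rate of Collier, Comminges and Tsybakov (2017) for the sum of a sparse normal mean vector. They serve as our benchmarks, and proofs are included for completeness.

### 2.2 What a hybrid estimator can achieve

Define
$$\psi_n(D)=\min\{1,\ D^{1/(4\alpha+2)}a_n\},\qquad s_*=(n/\log n)^{1/(4\alpha+1)}.$$
The role of $s_*$ comes from the identity
$$s^{1/(4\alpha+2)}a_n/b_n=(s_*/s)^{(4\alpha+1)/(4\alpha+2)}. \tag{2}$$

**Theorem 2.1** *(i) Assume (1). An estimator with $R_n(\hat f,\mathcal H)=O(a_n)$ and $R_n(\hat f,\mathcal L_s)=O(b_n)$ exists if and only if*
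$$\min\{s/\log n,\ s_*/s\}=O(1). \tag{3}$$

*(ii) Let $s=\lfloor n^\theta\rfloor$ with $0<\theta<\min\{1/2,\ 1/(4\alpha+1)\}$. Suppose that an estimator has risk $O(n^{-\epsilon}\psi_n(s))$ over one of $\mathcal H$ and $\mathcal L_s$ for some $\epsilon>0$, as it does if it is rate-optimal there. Then its risk over the other class is at least $c\,\psi_n(s)$. Conversely, for either class there is an estimator that is rate-optimal over it and has risk $O(\psi_n(s))$ over the other.*

*(iii) If $s=\lfloor n^\theta\rfloor$ with $2\alpha\le\theta<1/2$, then $R_n(\mathcal H\cup\mathcal L_s)\ge c$.*

**Remark 2.1** Ignore logarithms for the moment. If $\alpha=1$ and $\theta=1/6$, both classes have minimax rate $n^{-1/3}$, but an estimator attaining it over one class is limited to $n^{-11/36}$ over the other. If $\alpha=1/8$ and $\theta=1/4$, the separate rates are $n^{-1/10}$ and $n^{-1/4}$, yet no estimator is uniformly consistent over both classes.

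**Remark 2.2** The lower bounds of Theorem 2.1 use only the error at $w=0$, so they apply to estimation of the long-run variance. For each $n$ they involve just two densities, both trigonometric polynomials with values in $[1/2,3/2]$. In particular, the loss is not due to the search for the nonzero lags.

The boundary $s\asymp\log n$ persists when no rate at all is demanded of the estimator at smooth densities.

**Theorem 2.2** *Let $s=s_n$ be any sequence of positive integers.*

*(i) If $s=O(\log n)$, there is an estimator with $R_n(\hat f,\mathcal L_s)=O(b_n)$ such that $\|\hat f-f\|\to0$ in probability for every fixed continuous spectral density $f$.*

*(ii) Suppose that $\limsup s/\log n=\infty$, and that $\hat f(0)\to f(0)$ in probability for every fixed continuous $f$ with $1/2\le f\le3/2$. Then there are sample sizes $n_j\to\infty$ and densities $f_j$ in the corresponding classes $\mathcal L_s$ under which $\hat f(0)-f_j(0)\to-1/4$ in probability.*

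**Remark 2.3** Flat-top estimators with suitable bandwidths are consistent at every continuous $f$, whereas $\tilde f$ is uniformly consistent throughout the range (1). No estimator has both properties. In particular, $\tilde f(0)$ is inconsistent at some fixed continuous density. This last fact is a statistical counterpart of the divergence of greedy trigonometric approximation; see Temlyakov (1998).

### 2.3 A smooth component plus a sparse component

Now let $f\in\mathcal M_s$. Consider the part of the correlogram that the flat-top window discards:
$$y_k=(1-\lambda(k/M))\hat\gamma(k),\qquad |k|\le n/2.$$
Let $\hat S$ index the $s$ largest values of $|y_k|$ among $1\le k\le n/4$, and define
$$\check f_M(w)=\hat f_M(w)+2\sum_{k\in\hat S}y_k\cos kw. \tag{4}$$

**Theorem 2.3** *Assume (1), and let $\kappa=1+s/\log n$.*

*(i) If $s\ge n^{\delta'}$ for some fixed $\delta'>0$, then*
$$R_n(\mathcal M_s)\asymp\psi_n(s)+b_n.$$
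*This rate is attained by (4) with $M=\min\{(s/T^2)^{1/(2\alpha+1)},\ T^{-2}\}$.*

*(ii) In general,*
$$c\,\{\psi_n(\kappa)+b_n\}\le R_n(\mathcal M_s)\le C\,\{\psi_n(\kappa\log(e\kappa))+b_n\}.$$
*In particular, $R_n(\mathcal M_s)\asymp a_n$ if and only if $s=O(\log n)$.*

*The lower bounds $c\,\psi_n(s)$ in (i) and $c\,\psi_n(\kappa)$ in (ii) remain valid when the sparse component is confined to one suitably chosen, known set of at most $s$ lags.*

**Remark 2.4** One might expect $s$ additional parameters at known lags to add at most $b_n$ to the risk. In the range of Theorem 2.1(ii) they can instead multiply it by $s^{1/(4\alpha+2)}$, until it reaches constant order.

**Remark 2.5** When $\log n\ll s=n^{o(1)}$, the two bounds in (ii) differ by the factor $(\log(e\kappa))^{1/(4\alpha+2)}$, which we have not removed. A corresponding gap appears in the power sum bounds of Montgomery (1994) and Andersson (2007). It does not affect Theorems 2.1 and 2.2.

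## 3 Scope of the results and practical issues

### 3.1 Where to select lags

The hybrid of Paparoditis and Politis (2012) deletes small autocovariances inside the lag-window. Estimator (4) leaves the flat part of the window intact and restores large autocovariances beyond it. Its bandwidth exceeds the usual one by the factor $s^{1/(2\alpha+1)}$, up to the cap $T^{-2}$.

Our upper bounds assume Gaussian data and tuning parameters that may depend on $\alpha$, $B$ and $s$. Estimator (4) requires only the correlogram and a sort. The estimator used for Theorems 2.2(i) and 2.3(ii), and for small $s$ in Theorem 2.1(i), involves a search over sets of lags. No claim of computational efficiency is made for it.

### 3.2 Two situations with no loss

Paparoditis and Politis (2012) work under conditions that bound the absolute tail sums of the autocovariances. Suppose that, in place of $g\in\Lambda$, we require $\sum_{|k|\ge m}|g[k]|\le Bm^{-\alpha}$ for all $m\ge1$. Then (12) below shows that (4), with the usual bandwidth, has risk $O(a_n+b_n)$. Our results therefore do not contradict theirs. A flat-top window is also accurate when the omitted autocovariances cancel one another, and it is this ability that a hybrid cannot fully retain.

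There is also no loss for known seasonal lags $q,2q,\dots,sq\le n/4$. The Fourier multiplier $\omega_k=\lambda(k/(2sq))\mathbf 1\{q\mid k\}$ reproduces the sparse component. It has norm at most 3 on continuous functions, being an average of translations composed with a de la Vallée Poussin mean. Hence the window $1-(1-\lambda(k/M))(1-\omega_k)$ has bias $O(M^{-\alpha})$. By Lemma B.1 its stochastic error is $O(\sqrt M\,T+sT)$, which gives the rate $a_n+b_n$. The sparse models simulated by Paparoditis and Politis (2012) have equally spaced lags, whereas the difficult sets of lags are irregular.

### 3.3 Sparse moving averages

The lower bounds in Theorem 2.1(ii) and (iii) also hold if $\mathcal L_s$ is replaced by the invertible Gaussian moving averages $X_i=Z_i+\sum_{k\in S}\vartheta_kZ_{i-k}$ with $|S|\le s$, order at most $n/4$, and $f\in\mathcal F$. See Remark B.1.

## 4 Appendix A: Two lemmas on sparse polynomials

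The first lemma constructs a sparse imitation of a spike. The bound involving $\sqrt{\log m}$ is of a kind familiar from sparse approximation; cf. DeVore and Temlyakov (1995). To remove the logarithm we use the following result, in the same way as Andersson (2007).

*Katz (1989, Theorem 1).* If $x$ generates the field $\mathbb F_{q^d}$ over $\mathbb F_q$ and $\chi$ is a nontrivial multiplicative character of $\mathbb F_{q^d}$, then $|\sum_{a\in\mathbb F_q}\chi(x+a)|\le(d-1)\sqrt q$.

**Lemma A.1** *For integers $s\ge1$ and $m\ge2$, there are probability vectors $(p_k)$ and $(h_k)$ on $\{m,\dots,3m\}$ such that at most $s$ of the $p_k$ are nonzero, $\max_k h_k\le3/m$, and*
$$\sup_w\Big|\sum_k(p_k-h_k)e^{ikw}\Big|\le\frac C{\sqrt s}\min\Big\{\sqrt{\log m},\ 1+\frac{\log m}{\log(2s)}\Big\}. \tag{5}$$

**Proof.** If $s<8$, take $p$ to be a point mass and $h$ to be uniform. Otherwise choose a prime $q\in[s/8,s/4]$. We first find $N\ge m$ and residues $z_1,\dots,z_q$ modulo $N$ such that
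$$\sigma_j=q^{-1}\sum_{a=1}^qe^{2\pi ijz_a/N}\quad\text{satisfies}\quad|\sigma_j|\le\eta\ \text{ whenever }N\nmid j,$$
with $\eta$ at most the right side of (5). There are two constructions, and we use the better one.

For the first, take $N=m$ and independent uniform $z_a$. Hoeffding's inequality gives $\mathbb P(|\sigma_j|>\eta)\le4e^{-q\eta^2/4}$. By a union bound, $\eta=2\sqrt{\log(4m)/q}$ is achievable.

For the second, let $d\ge2$ be the least integer with $q^d>m$, and put $N=q^d-1$. Let $x$ generate $\mathbb F_{q^d}^*$, and define $z_a$ by $x^{z_a}=x+a$. Katz's theorem gives $\eta=(d-1)/\sqrt q$, where $d-1\le\max\{1,\log m/\log q\}$.

It remains to pass from the group of order $N$ to the lags $m,\dots,3m$ and to all real frequencies. Let $\beta(x)=\max\{0,1-|x|\}$ and $\phi(w)=\{\sin(w/2)/(w/2)\}^2$. Poisson summation gives, for real $x$ and $w$,
$$\sum_{k\in\mathbb Z}\beta(k-x)e^{ikw}=\sum_{j\in\mathbb Z}\phi(w+2\pi j)e^{ix(w+2\pi j)},\qquad\sum_{j\in\mathbb Z}\phi(w+2\pi j)=1. \tag{6}$$
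Let $\nu$ place mass $q^{-1}\beta(k-z_a/N)$ at the point $2+k-z_a/N$, for each $k\in\mathbb Z$ and $1\le a\le q$. This is a probability measure on $[1,3]$ with at most $2q$ atoms. By (6),
$$\hat\nu(w):=\int e^{iwx}\,d\nu(x)=e^{2iw}\sum_j\phi(w+2\pi j)\sigma_j.$$
Define $\nu_0$ in the same way from all $N$ residues. Its atoms lie in $N^{-1}\mathbb Z$ and have mass at most $1/N$. For $\nu_0$, the number $\sigma_j$ is replaced by $\mathbf 1\{N\mid j\}$. Since $\phi\ge0$, it follows that $|\hat\nu-\hat\nu_0|\le\eta$ on the whole real line.

Finally, put
$$p_k=\int\beta(k-mx)\,d\nu(x),\qquad h_k=\int\beta(k-mx)\,d\nu_0(x).$$
These are probability vectors on $\{m,\dots,3m\}$. At most $4q\le s$ of the $p_k$ are nonzero, and $h_k\le(2N/m+1)/N\le3/m$. Applying (6) again,
$$\Big|\sum_k(p_k-h_k)e^{ikw}\Big|=\Big|\sum_j\phi(w+2\pi j)\,(\hat\nu-\hat\nu_0)\big(m(w+2\pi j)\big)\Big|\le\eta.\qquad\square$$

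For the vectors of Lemma A.1 we write $P=\sum p_k\cos kw$, $H=\sum h_k\cos kw$ and $G=P-H$. Then $\|G\|$ is bounded by (5), and
$$P(0)=H(0)=\|P\|=\|H\|=1,\qquad G(0)=0,\qquad\|H\|_2^2\le\frac3{2m}. \tag{7}$$

The second lemma limits how good such an imitation can be. The device of counting the terms of a power is familiar from the bounds of Welch (1974).

**Lemma A.2** *Let $Q$ be a real trigonometric polynomial with at most $4s+1$ nonzero Fourier coefficients, and let $u$ be real and continuous. For an integer $r\ge1$, put $K=e(1+4s/r)$. Then*
$$\|Q\|\le\sqrt K\,\|u\|+2K^r\sup_k|Q[k]-u[k]|. \tag{8}$$
*Moreover, for each fixed $\epsilon>0$ one can choose $r$ so that, with $\kappa=1+s/\log n$,*
$$K\le C\kappa\log(e\kappa)\qquad\text{and}\qquad K^r\le\max\{5es,\ n^\epsilon\}. \tag{9}$$

**Proof.** The polynomial $Q^j$ has at most $N_j=\binom{4s+j}{j}$ nonzero coefficients. We have $N_r\le K^r$ and $N_{r-1}=N_r\,r/(4s+r)\le eK^{r-1}$. Write $\|v\|_A=\sum_k|v[k]|$, which is a submultiplicative norm. By Cauchy–Schwarz,
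$$\|Q^j\|_A\le\sqrt{N_j}\,\|Q^j\|_2\le\sqrt{N_j}\,\|Q\|_{2r}^j,\qquad0\le j\le r.$$
Consequently $\|Q\|\le\sqrt K\|Q\|_{2r}$ and $\|Q^{2r-1}\|_A\le2K^{r-1/2}\|Q\|_{2r}^{2r-1}$. By Hölder's inequality and Parseval's identity,
$$\|Q\|_{2r}^{2r}=\langle u,Q^{2r-1}\rangle+\langle Q-u,Q^{2r-1}\rangle\le\Big(\|u\|+2K^{r-1/2}\sup_k|Q[k]-u[k]|\Big)\|Q\|_{2r}^{2r-1}.$$
This proves (8).

For (9), put $\ell=\log(e\kappa)$ and choose $\epsilon_1\in(0,1)$ with $\epsilon_1\{2+\log(8e/\epsilon_1)\}\le\epsilon$. Take $r=\max\{1,\lfloor\epsilon_1\log n/\ell\rfloor\}$. Since $r\ge\epsilon_1\log n/(2\ell)$, we get $K\le(8e/\epsilon_1)\kappa\ell$, and hence $\log K\le\{2+\log(8e/\epsilon_1)\}\ell$. If $r>1$, this gives $K^r\le n^\epsilon$. If $r=1$, then $K\le5es$. $\square$

## 5 Appendix B: Technical proofs

Let $V_M$ multiply the $k$th Fourier coefficient by $\lambda(k/M)$. It reproduces polynomials of degree at most $M/2$. Since $\lambda(x)=2\beta(x)-\beta(2x)$ and triangular windows have nonnegative kernels, $\|V_Mu\|\le3\|u\|$. Thus $V_Mu\to u$ uniformly for continuous $u$, and Jackson's theorem gives
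$$\|g-V_Mg\|\le CM^{-\alpha}\qquad\text{for }g\in\Lambda. \tag{10}$$

**Lemma B.1** *Let $f$ be continuous and $1\le M\le T^{-2}$. There is an absolute constant $C$ such that, on an event $\Omega$ of probability at least $1-C/n$,*
$$\xi:=\max_{|k|\le n/2}|\hat\gamma(k)-\gamma(k)|\le C\|f\|T,\qquad\|\hat f_M-V_Mf\|\le C\|f\|\sqrt M\,T.$$

**Proof.** We may take $\mu=0$. Let $\gamma^0(k)$ be $\hat\gamma(k)$ without centering. For real even weights $\omega_k$ supported on $|k|\le n/2$, we have $\sum\omega_k\gamma^0(k)=X^\top AX$ with $A_{ij}=\omega_{i-j}/(n-|i-j|)$. Here
$$\|A\|_F^2\le\frac2n\sum\omega_k^2,\qquad\|A\|_{op}\le\frac2n\sum|\omega_k|.$$
The covariance matrix of $X$ has operator norm at most $\|f\|$. By the Gaussian chaos inequality (Boucheron, Lugosi and Massart, 2013, Example 2.12), $X^\top AX$ is within $2\|f\|(\|A\|_F\sqrt x+\|A\|_{op}\,x)$ of its mean with probability at least $1-2e^{-x}$.

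Take $x=3\log n$. Apply this bound to each single lag, and to $\omega_k=\lambda(k/M)\cos kw$ for $w$ in a grid of $\lceil2\pi M\rceil$ equally spaced points. By Bernstein's inequality, the supremum of a polynomial of degree at most $M$ is at most twice its maximum modulus on this grid. Since $MT^2\le\sqrt M\,T$, both claims follow for $\gamma^0$.

Finally, $\hat\gamma(k)-\gamma^0(k)=\bar X^2-\bar X(Y_k+Y_k')$, where $Y_k$ and $Y_k'$ average the first and last $n-|k|$ observations. All these averages are centered Gaussian variables with variance at most $2\|f\|/n$. With probability $1-O(1/n)$, centering therefore changes every lag by at most $C\|f\|T^2$, which both bounds absorb. $\square$

For estimates truncated to $[0,2]$, the complement of $\Omega$ contributes $O(1/n)$ to the risk. It thus suffices to prove upper bounds on $\Omega$. In the lower bounds we take $\mu=0$ and write $\mathbb P_f$ for the law of the sample.

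**Lemma B.2** *If $f,f'\ge1/2$ are continuous, then for every event $A$,*
$$\mathbb P_f(A)\log\frac1{\mathbb P_{f'}(A)}\le2n\|f-f'\|_2^2+\log2. \tag{11}$$

**Proof.** Let $\Gamma,\Gamma'\succeq I/2$ be the two covariance matrices. The sum of the two Kullback–Leibler divergences is
$$\tfrac12\|\Gamma'^{-1/2}(\Gamma-\Gamma')\Gamma^{-1/2}\|_F^2\le2\|\Gamma-\Gamma'\|_F^2\le2n\|f-f'\|_2^2.$$
Now apply the data processing inequality to the indicator of $A$. $\square$

**The basic construction.** Let $D=\kappa$, or alternatively $D=s$ if $s\ge n^{\delta'}$ for a fixed $\delta'>0$. In either case, (5) and the bound $\|G\|\le2$ give $\|G\|\le CD^{-1/2}$ for all $2\le m\le n$. For a small constant $c_0\le1/8$, take
$$m=\big\lfloor\min\{(D/T^2)^{1/(2\alpha+1)},\ T^{-2}\}\big\rfloor,\qquad t=c_0\sqrt m\,T.$$
For large $n$, the following properties hold.

(a) $c_0\psi_n(D)/2\le t\le c_0$, $\ \log m\asymp\log n$, and $3m\le n/4$. In particular $P\in\mathcal P_s$.

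(b) $2n\|tH\|_2^2\le3c_0^2\log n$, by (7).

(c) $tG\in\Lambda$ if $c_0$ is small enough. Indeed, by Bernstein's inequality its Hölder constant is at most $2(3m)^\alpha t\|G\|\le Cc_0m^{\alpha+1/2}TD^{-1/2}\le Cc_0$.

**Lemma B.3** *Let $f_v(w)=1+\frac t2\{H(w-v)+H(w+v)\}$. If $c_0$ is small enough, the minimax risk over $\{f_v:v\in\mathbb R\}$ is at least $t/16$.*

**Proof.** By (7), the set $\mathcal E=\{|H|>1/6\}$ has normalized measure at most $54/m$. Let $J=\lfloor m/108\rfloor$. Choose $v_1,\dots,v_J$ successively so that $2v_j\notin\mathcal E$ and $v_j\pm v_i\notin\mathcal E$ for $i<j$. This is possible because the excluded set at step $j$ has measure at most $54(2j-1)/m<1$. For $i<j$,
$$f_{v_j}(v_j)-f_{v_i}(v_j)=\tfrac t2\{1+H(2v_j)-H(v_j-v_i)-H(v_j+v_i)\}\ge t/4.$$
The events $A_j=\{\|\hat f-f_{v_j}\|<t/8\}$ are therefore disjoint, and one of them has probability at most $1/J$ under white noise. For that $j$, (11), (a) and (b) give
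$$\mathbb P_{f_{v_j}}(A_j)\le\frac{3c_0^2\log n+\log2}{\log J}\le\frac12.\qquad\square$$

**Proof of Proposition 2.1.** The upper bound over $\mathcal H$ follows from (10) and Lemma B.1. For the lower bound, run the basic construction with $D=1$. Since $\|H\|=1$, the argument in (c) shows that $tH\in\Lambda$. Hence $f_v\in\mathcal H$, and Lemma B.3 applies.

For $f\in\mathcal L_s$ we have $\xi\le C_0T$ on $\Omega$. Then $\tilde f$ estimates every zero coefficient by zero, and each of the at most $2s+1$ others with error at most $2C_0T$.

For the lower bound over $\mathcal L_s$ we use the standard second moment method. Put $d=\lfloor n/4\rfloor$ and $\tau=\sqrt\delta\,T$. For a uniformly random $s$-subset $S$ of $\{1,\dots,d\}$, let $U_S=2\sum_{k\in S}\cos kw$ and $f_S=1+\tau U_S$. By (1), $\|\tau U_S\|\to0$, so $f_S\in\mathcal L_s$.

The quantity $\|U_S\|_4^4$ counts quadruples from $\pm S$ with sum zero. Among quadruples from $\pm\{1,\dots,d\}$ with sum zero, the number having $j$ distinct absolute values is $O(d^j)$ for $j\le2$ and $O(d^{j-1})$ for $j=3,4$. Each lies in $\pm S$ with probability at most $(s/d)^j$. Hence
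$$E\|U_S\|_4^4\le C(s^2+s^4/d)\le C_1s^2.$$
Call $S$ good if $\|U_S\|_4^4\le2C_1s^2$, which has probability at least $1/2$. Let $\bar{\mathbb P}$ be the average of $\mathbb P_{f_S}$ over good sets.

Let $A_S$ be the $n\times n$ Toeplitz matrix of $\tau U_S$, and put $W=A_SA_{S'}$ for good $S,S'$. For large $n$, $\|W\|_{op}\le1/2$. A Gaussian integral and the series for the logarithm give
$$\int\frac{d\mathbb P_{f_S}\,d\mathbb P_{f_{S'}}}{d\mathbb P_1}=\det(I-W)^{-1/2}\le\exp\big(\tfrac12\operatorname{tr}W+\|W\|_F^2\big).$$
Here $\frac12\operatorname{tr}W\le n\tau^2|S\cap S'|$. Also $0\le W_{ij}\le\tau^2(U_SU_{S'})[i-j]$, so
$$\|W\|_F^2\le n\tau^4\|U_S\|_4^2\|U_{S'}\|_4^2\le Cn\tau^4s^2\to0.$$
Removing the restriction to good sets costs a factor of at most 4. The moment generating function of a hypergeometric variable is bounded by that of the corresponding binomial. Thus
$$\int\frac{(d\bar{\mathbb P})^2}{d\mathbb P_1}\le5\,E\,n^{\delta|S\cap S'|}\le5\exp(s^2n^\delta/d)\le6.$$
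For $A=\{\hat f(0)>1+s\tau\}$, Cauchy–Schwarz shows that either $\mathbb P_1(A)\ge1/24$ or $\bar{\mathbb P}(A)\le1/2$. Since $f_S(0)=1+2s\tau$, the risk is at least $s\tau/24$ in both cases. $\square$

**Proof of Theorem 2.3.** *Lower bounds.* The map $u\mapsto\frac12\{u(\cdot-v)+u(\cdot+v)\}$ preserves $\Lambda$ and introduces no new lags. Since $1+tH=(1-tG)+tP$, properties (a) and (c) show that every $f_v$ belongs to $\mathcal M_s$. Its sparse component is supported on the lags of $P$, whatever the value of $v$. Lemma B.3 gives the lower bound $c\,\psi_n(D)$ for both choices of $D$. The lower bound $c\,b_n$ follows from $\mathcal L_s\subset\mathcal M_s$.

*Upper bound in (i).* Write $f=g+F$ with $g\in\Lambda$ and $F\in\mathcal P_s$. Put $u=g-V_Mg$ and $F_0=F-V_MF$. Then $f=V_Mf+F_0+u$, and
$$\zeta_k:=y_k-F_0[k]\quad\text{satisfies}\quad|\zeta_k-u[k]|\le\xi.$$
The polynomial $F_0$ has no constant term. Let $S\subset\{1,\dots,\lfloor n/4\rfloor\}$ be a set of exactly $s$ lags containing those of $F_0$. By the definition of $\hat S$,
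$$\sum_{S\setminus\hat S}|F_0[k]|\le\sum_{S\setminus\hat S}(|y_k|+|\zeta_k|)\le\sum_{\hat S\setminus S}|\zeta_k|+\sum_{S\setminus\hat S}|\zeta_k|.$$
Adding the errors at the selected lags, we obtain
$$\|\check f_M-f\|\le\|\hat f_M-V_Mf\|+\|u\|+6\max_{|S'|=s}\sum_{k\in S'}|u[k]|+6s\xi. \tag{12}$$
The maximum is at most $\sqrt s\,\|u\|_2\le\sqrt s\,\|u\|$. On $\Omega$ the error is therefore at most
$$C(\sqrt M\,T+\sqrt s\,M^{-\alpha}+sT).$$
If $M=(s/T^2)^{1/(2\alpha+1)}\le T^{-2}$, the first two terms both equal $\psi_n(s)$. Otherwise $\psi_n(s)=1$, and truncation gives the bound. This argument applies to every $s$ satisfying (1).

*Upper bound in (ii).* For $r$ and $K$ as in Lemma A.2, define a norm on real even sequences $(x_k)_{|k|\le n/2}$ by
$$\|x\|_*=\inf_v\Big\{3\sqrt K\,\|v\|+2K^r\max_{|k|\le n/2}|x_k-v[k]|\Big\},$$
where $v$ ranges over real even continuous functions. Identify a polynomial with its coefficient sequence.

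Let $Q$ be a difference of two elements of $\mathcal P_s$. Then $Q-V_{n/2}v=V_{n/2}(Q-v)$, and all Fourier coefficients of this function are bounded in modulus by $\max_{|k|\le n/2}|Q[k]-v[k]|$. Applying (8) to $Q$ and $V_{n/2}v$ shows that $\|Q\|\le\|Q\|_*$.

Let $\hat F$ be a measurable minimizer of $\|y-F'\|_*$ over $F'\in\mathcal P_s$, which is a finite union of subspaces. Put $f^\star=\hat f_M+\hat F$. Since $F_0\in\mathcal P_s$,
$$\|\hat F-F_0\|\le\|\hat F-F_0\|_*\le2\|y-F_0\|_*\le6\sqrt K\,\|u\|+4K^r\xi.$$
Thus, on $\Omega$,
$$\|f^\star-f\|\le C\|f\|(\sqrt M+K^r)T+7\sqrt K\,\|g-V_Mg\|. \tag{13}$$
This holds for any decomposition $f=g+F$ with $g$ continuous and $F\in\mathcal P_s$.

Choose $r$ by (9) with $\epsilon=1/(8\alpha+4)$, so that $K^rT\le C(a_n+b_n)$. Take $M=\min\{(K/T^2)^{1/(2\alpha+1)},T^{-2}\}$. As in (i), the error after truncation is at most $C\{\psi_n(K)+b_n\}$, and (9) completes the proof. $\square$

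**Proof of Theorem 2.1.** *A two-point bound.* We claim that, for either choice of $D$ and any fixed $\epsilon>0$,
$$\text{risk }O(n^{-\epsilon}\psi_n(D))\text{ over one of }\mathcal H,\ \mathcal L_s\quad\Longrightarrow\quad\text{risk at least }c\,\psi_n(D)\text{ over the other.} \tag{14}$$
In the basic construction, put
$$f_0=1+tG\in\mathcal H,\qquad f_1=1+tP\in\mathcal L_s.$$
Both take values in $[1/2,3/2]$, and $f_1-f_0=tH$. Suppose that $f_i$ lies in the class with the small risk, and let $A=\{|\hat f(0)-f_i(0)|\ge t/2\}$. By (a) and Markov's inequality, $\mathbb P_{f_i}(A)\le n^{-\epsilon/2}$ for large $n$. By (11) and (b),
$$\mathbb P_{f_{1-i}}(A)\le\frac{3c_0^2\log n+\log2}{(\epsilon/2)\log n}\le\frac12$$
if $c_0$ is small. Outside $A$ we have $|\hat f(0)-f_{1-i}(0)|\ge t/2$. The risk at $f_{1-i}$ is thus at least $t/4$, which proves (14). The same argument applies along any subsequence.

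*A switching rule.* Call one of the two classes the preferred class, and let $f^\circ$ be its estimator from Proposition 2.1. Let $f^\dagger$ be an estimator from the proof of Theorem 2.3. Suppose that, with probability $1-O(1/n)$, the error of $f^\dagger$ is at most $\rho$ over $\mathcal M_s$, and the error of $f^\circ$ is at most $\rho_0\le\rho$ over the preferred class. Use $f^\circ$ if $\|f^\circ-f^\dagger\|\le2\rho$, and use $f^\dagger$ otherwise. With probability $1-O(1/n)$, the resulting error is at most $\rho_0$ over the preferred class and at most $3\rho$ over $\mathcal M_s$.

*Part (ii).* By (2), both $a_n$ and $b_n$ are $O(n^{-\epsilon}\psi_n(s))$ for some $\epsilon>0$. The lower bound is (14) with $D=s$. The upper bound follows from the switching rule with $\rho=C\psi_n(s)$.

*Part (i).* Suppose that (3) holds. For each $n$, either $\kappa\le C$, or $s\ge cs_*$ and hence $\psi_n(s)\le Cb_n$ by (2). In both cases the proof of Theorem 2.3 supplies $f^\dagger$ with $\rho=C\max\{a_n,b_n\}$. Apply the switching rule, preferring the class with the smaller rate.

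If (3) fails, then $s/\log n\to\infty$ and $s_*/s\to\infty$ along a subsequence. Put $\delta'=1/(8\alpha+4)$, and pass to a further subsequence on which one of the following cases holds throughout.

If $s\le n^{\delta'}$, then $b_n=O(n^{-\epsilon}\psi_n(\kappa))$ for some $\epsilon>0$, while $\psi_n(\kappa)/a_n\to\infty$. By (14), optimality over $\mathcal L_s$ rules out optimality over $\mathcal H$.

If $s>n^{\delta'}$, then $a_n=O(n^{-\epsilon}\psi_n(s))$ for some $\epsilon>0$, while $\psi_n(s)/b_n\to\infty$ by (1) and (2). By (14), optimality over $\mathcal H$ rules out optimality over $\mathcal L_s$.

*Part (iii).* Define $f_0$ and $f_1$ as above, but with $m=\lfloor n/12\rfloor$ and a small constant $t$. The Hölder constant of $tG$ is at most $Ctn^\alpha s^{-1/2}\le Ct$, so again $f_0\in\mathcal H$ and $f_1\in\mathcal L_s$. Now $n\|f_1-f_0\|_2^2$ is bounded. Apply (11) to $A=\{\hat f(0)>1+t/2\}$. Either $\mathbb P_{f_1}(A)\le1/2$ or $\mathbb P_{f_0}(A)\ge c$, and in both cases the risk is bounded away from zero. $\square$

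**Remark B.1** For the claim of Section 3.3, let $\mathsf P,\mathsf H,\mathsf G$ be $P,H,G$ with $e^{ikw}$ in place of $\cos kw$. Take $f_0=|1+t\mathsf G|^2$ and $f_1=|1+t\mathsf P|^2$ with $t\le1/8$. Both lie between $1/2$ and $2$, and $f_1$ is the density of an invertible sparse moving average. Moreover, $f_0$ has degree at most $3m$, and
$$\|f_0-1\|\le3t\|\mathsf G\|,\qquad|f_1-f_0|\le3t|\mathsf H|,\qquad f_1(0)-f_0(0)\ge2t.$$
Since (5) bounds $\|\mathsf G\|$ and $\|\mathsf H\|_2^2\le3/m$, the two-point arguments above apply with different constants.

**Proof of Theorem 2.2.** *Part (i).* Take the untruncated estimator $f^\star$ of (13), with $M=\sqrt n$ and with $r$ chosen by (9) for $\epsilon=1/8$. Then $K=O(1)$ and $K^r=O(n^{1/8})$. For a fixed continuous $f$, (13) with $g=f$ shows that $\|f^\star-f\|\to0$ in probability. For $f\in\mathcal L_s$, (13) with $g=0$ gives $\|f^\star-f\|\le Cn^{1/4}T$ on $\Omega$.

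Use $\tilde f$ if $\|\tilde f-f^\star\|\le n^{-1/8}$ and $f^\star$ otherwise, and truncate the result to $[0,\log n]$. Before truncation this estimator is always within $n^{-1/8}$ of $f^\star$, so it is consistent at every continuous $f$. For $f\in\mathcal L_s$ and large $n$, it selects $\tilde f$ on $\Omega$. Its risk over $\mathcal L_s$ is therefore $O(b_n+\log n/n)=O(b_n)$.

*Part (ii).* For a sample size $n_j$, let $P_j,H_j,G_j$ come from Lemma A.1 with sparsity $\lfloor s_{n_j}/2\rfloor$ and $m=\lfloor n_j/12\rfloor$. Put $n_0=1$. By (5) and the hypothesis on $s$, we may choose $24\le n_1<n_2<\cdots$ successively so that
$$s_{n_j}\ge2n_{j-1}\qquad\text{and}\qquad\|G_j\|\le2^{-j}/n_{j-1}.$$
Define
$$f_\infty=1+\frac14\sum_{i\ge1}G_i,\qquad f_j=1+\frac14\sum_{i<j}G_i+\frac14P_j.$$
These functions are even and continuous, with values in $[1/2,3/2]$. The density $f_j$ has at most $n_{j-1}/4+s_{n_j}/2\le s_{n_j}$ nonzero positive lags, none exceeding $n_j/4$. It thus belongs to $\mathcal L_s$ at sample size $n_j$.

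By (7), $f_\infty(0)=1$ and $f_j(0)=5/4$. On the other hand,
$$4\|f_j-f_\infty\|_2\le\|H_j\|_2+\sum_{i>j}\|G_i\|\le Cn_j^{-1/2}.$$
Fix $\epsilon>0$, and let $A_j=\{|\hat f(0)-1|>\epsilon\}$ at sample size $n_j$. By assumption, $\mathbb P_{f_\infty}(A_j)\to0$. The right side of (11) is bounded for the pair $f_j,f_\infty$, so $\mathbb P_{f_j}(A_j)\to0$ as well. Hence $\hat f(0)-f_j(0)\to-1/4$ in probability under $f_j$. $\square$

## References

[1] Andersson, J. (2007). On some power sum problems of Montgomery and Turán. arXiv:0706.4131.

[2] Bentkus, R. (1985). Rate of uniform convergence of statistical estimators of spectral density in spaces of differentiable functions. *Lithuanian Math. J.*, 25, 209–219.

[3] Bettache, N., Butucea, C. and Sorba, M. (2021). Fast non-asymptotic testing and support recovery for large sparse Toeplitz covariance matrices. arXiv:2102.06817.

[4] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press, Oxford.

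[5] Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24, 2524–2535.

[6] Cai, T.T. and Low, M.G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.*, 33, 2311–2343.

[7] Cai, T.T., Ren, Z. and Zhou, H.H. (2013). Optimal rates of convergence for estimating Toeplitz covariance matrices. *Probab. Theory Related Fields*, 156, 101–143.

[8] Collier, O., Comminges, L. and Tsybakov, A.B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*, 45, 923–958.

[9] DeVore, R.A. and Temlyakov, V.N. (1995). Nonlinear approximation by trigonometric sums. *J. Fourier Anal. Appl.*, 2, 29–48.

[10] Erdős, P. and Rényi, A. (1957). A probabilistic approach to problems of Diophantine approximation. *Illinois J. Math.*, 1, 303–315.

[11] Kabanava, M. and Rauhut, H. (2017). Masked Toeplitz covariance estimation. arXiv:1709.09377.

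[12] Katz, N.M. (1989). An estimate for character sums. *J. Amer. Math. Soc.*, 2, 197–200.

[13] Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35, 454–466.

[14] Montgomery, H.L. (1994). *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. CBMS Regional Conference Series in Mathematics, 84.

[15] Paparoditis, E. and Politis, D.N. (2012). Nonlinear spectral density estimation: thresholding the correlogram. *J. Time Ser. Anal.*, 33, 386–397.

[16] Politis, D.N. and Romano, J.P. (1995). Bias-corrected nonparametric spectral estimation. *J. Time Ser. Anal.*, 16, 67–103.

[17] Samarov, A. (1977). Lower bound for the risk of spectral density estimates. *Probl. Inform. Transm.*, 13, 67–72.

[18] Temlyakov, V.N. (1998). Greedy algorithm and $m$-term trigonometric approximation. *Constr. Approx.*, 14, 569–587.

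[19] Welch, L.R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory*, 20, 397–399.

[20] Xiao, H. and Wu, W.B. (2012). Covariance matrix estimation for stationary time series. *Ann. Statist.*, 40, 466–493.
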